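# Near-Optimal Group-Fair Allocation at Every Time Budget: An Approximation Scheme for Correlated Stochastic Knapsack

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair allocation of tasks with random completion times is well understood when the time budget tends to infinity and every group has an unlimited supply of individuals. With a fixed budget and a finite pool, the problem contains correlated stochastic knapsack, for which the best published guarantee is $1/2-\varepsilon$ of the optimal adaptive policy. We give a $(1-\varepsilon)$-approximation that runs in quasi-polynomial time when the budget is written in unary. It uses no extra budget and makes no assumption on the completion times or on their correlation with the rewards. The controller may also choose deadlines from a menu, provided the menu changes an individual's expected reward by at most a polylogarithmic factor. The guarantee extends to any number of groups and every $\alpha$-fair criterion. The main tool is a sampling theorem: one weighted random sample of the individuals preserves the values of all shallow decision trees at once.

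## 1 Introduction

A contractor who hires freelancers one after another faces random completion times, rewards that depend on those times, and a hard time budget $B$. Cayci, Gupta and Eryilmaz [1] asked how this budget should be shared fairly among groups. They regard the optimal causal policy as intractable, pointing to stochastic knapsack, and replace it by a stationary policy that is optimal as $B\to\infty$. That argument gives little when one task can consume much of the budget, and it does not apply when individuals differ and cannot be rehired.

This paper asks how close one can get to the optimal causal policy itself, at a given budget. With one group and no deadline decisions, this is the *correlated stochastic knapsack* problem [3]. Ma [4] obtained the ratio $1/2-\varepsilon$ and showed that his linear relaxation cannot give more.

Correlation matters because a rare, large reward can be attached to any completion time. An individual's expected reward can therefore be an essentially arbitrary non-increasing function of the starting time. Many time scales matter simultaneously, and delaying a task by $\varepsilon B$ can destroy its value.

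The contributions are as follows.

1. **An approximation scheme on the exact budget.** We obtain $1-\varepsilon$ of the optimal reward in time $\exp(\mathrm{polylog}(MB))$ for fixed $\varepsilon$, where $M$ is the number of available contracts (Theorem 1). This covers every instance of correlated stochastic knapsack.

2. **A sampling theorem for multistage allocation.** A near-optimal decision tree has too many parameters for a union bound. We show that its sampling error is governed by its depth and not by its size (Proposition 4).

3. **Fairness for any number of groups.** The guarantee carries over to concave utilities of the groups' expected rewards, including proportional and max-min fairness (Theorem 2 and Corollary 1).

**Related Work:** The ratio $1/2-\varepsilon$ is the best reported in [8], even for rewards independent of completion times. The approximation schemes in [5, 6] use a budget of $(1+\varepsilon)B$. Like [4], we treat $B$ as unary. Ma's algorithm is polynomial and allows unrestricted cancellation, whereas ours is quasi-polynomial and restricts the deadline menus. Appendix A gives further discussion and credits the techniques we borrow.

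## 2 Finite-Budget Framework for Group Fairness

There are $n$ individuals, divided into $K$ groups, and an integer budget $B\ge2$. Each individual has a finite menu of *contracts*, with $M\ge n$ contracts in total. Contract $a$ has a random duration $X_a\in\{0,\dots,B\}$ and yields expected reward $g_a(t)\ge0$ if started at time $t$. The function $g_a$ is non-increasing and vanishes for $t\ge B$. Different individuals are independent. The distributions and the functions $g_a$ are given as rational tables.

A *causal policy* starts at time $0$. It repeatedly picks a contract of an individual not yet hired, and observes the duration when the contract ends. It may randomize or stop. Let $r_k^\pi$ be the expected total reward from group $k$, so that $r_k^\pi/B$ is the reward rate in [1]. Define
$$
\mathtt{OPT}=\max_\pi\sum_k r_k^\pi,\qquad \mathtt{OPT}_U=\max_\pi U(r^\pi),
$$
where the utility $U$ is concave and non-decreasing.

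**Definition 1 (Spread).** The *spread* is the least integer $\kappa\ge1$ such that $g_b(t)\le\kappa g_a(t)$ whenever $a$ and $b$ belong to the same individual and $g_a(t)>0$.

By monotonicity, two contracts of one individual satisfy
$$
g_a(s)>0,\quad t\ge s\quad\Longrightarrow\quad g_b(t)\le\kappa\, g_a(s). \tag{1}
$$

The framework includes the following problems.

- **Correlated stochastic knapsack.** Individual $i$ has an arbitrary joint law of completion time and reward $(X_i,R_i)$. There is one contract, with $g(t)=\mathbb E[R_i\mathbb I\{X_i\le B-t\}]$ for $t<B$. Here $\kappa=1$.
- **Scheduling with due dates.** A job pays $\phi_i(c)$ if completed at time $c$, where $\phi_i$ is non-increasing and vanishes from $B$ on. Then $g(t)=\mathbb E\phi_i(t+X_i)$ and $\kappa=1$.
- **Hiring with deadlines.** A deadline $\tau$ gives duration $\min\{X_i,\tau,B\}$ and reward $\mathbb E[R_i\mathbb I\{X_i\le\min(\tau,B-t)\}]$. The spread is at most the largest ratio, rounded up, between an individual's expected rewards under the longest and shortest deadlines.

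Let $W=\max_a g_a(0)>0$. Then $W\le\mathtt{OPT}\le nW$. We measure rewards in one of the units $2^lW$, $0\le l\le\lceil\log_2n\rceil$, so every reward is at most $1$. The unit is *correct* if $1/2\le\mathtt{OPT}\le1$.

Fix $\varepsilon\le1/100$ with $1/\varepsilon$ an integer, and set
$$
\ell=\lfloor\log_2B\rfloor+1,\quad \Lambda=\Big\lceil\frac{24}{\varepsilon^2}\ln\frac{n\ell}{\varepsilon}\Big\rceil,\quad J=\Lambda\ell,\quad \delta=\frac{\varepsilon}{J+\kappa},\quad D=\frac{4J}{\delta\varepsilon},
$$
$$
\rho=\frac{\varepsilon}{D},\quad d=\frac1\rho,\quad \Sigma=\lceil5d\ln(MBd)\rceil,\quad \eta=\frac{\varepsilon\rho^2}{\Sigma},\quad L=\Big\lceil\frac{8(D+1)\ln(2B)}{\varepsilon^2\rho\delta}\Big\rceil .
$$
These numbers and their reciprocals are polynomially bounded in $\kappa$, $1/\varepsilon$ and $\log(MB)$. We also use $G=\kappa/\varepsilon$ and $\Gamma=G^{1/\varepsilon}$.

## 3 Approximation of the Optimal Causal Policy

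We first replace the clock by one that moves only a few times.

**Definition 2 (Jump Process).** A state $(A,t,j)$ consists of the available individuals, the clock, and the number of *jumps*, meaning positive clock increments, made so far. The current threshold is $\theta_j=2^{\lfloor j/\Lambda\rfloor}$. A duration $X$ is rounded to
$$
Y=X\ \text{ if } X\ge\theta_j,\qquad Y=\theta_j\cdot\mathrm{Bernoulli}(X/\theta_j)\ \text{ otherwise}.
$$
The controller may stop, or take one of two actions:

- *hire* an available individual under a contract $a$ with $g_a(t)>0$, which earns $g_a(t)$ and advances the clock by the rounded duration $Y_a$;
- *wait*, which is a jump of any chosen integer size in $[\theta_j,B]$.

The process ends when $t\ge B$.

A *phase* is a period with constant threshold. If $j\ge\Lambda$, then $t\ge\Lambda\theta_j/2\ge\theta_j$. Hence $\theta_j<B$ while the process runs, and there are at most $\ell$ phases and $J$ jumps.

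**Proposition 1 (Equivalence of the Two Clocks).** *A policy with expected reward $z$ in either the original process or the jump process can be converted into a policy in the other with expected reward at least $(1-\varepsilon)z-\varepsilon W$.*

The proof is in Appendix B. Each contract is skipped with probability $\varepsilon$, and the time saved in one phase absorbs the rounding errors of the next.

Between jumps, many contracts can be treated as a batch. We record the behavior of the clock in a tree and leave the choice of individuals to a linear program.

**Definition 3 (Plan).** A *plan* $\mathcal T$ is a rooted tree with at most $D$ nodes on each path from the root. Node $v$ has a clock $t_v<B$, a count $j_v$, and an outcome law $\nu_v$ on $\{0\}\cup\{\theta_{j_v},\dots,B\}$. The root has $t=j=0$. Each outcome $y$ of positive probability leads to at most one child, with clock $t_v+y$ and count $j_v+\mathbb I\{y>0\}$. There are three kinds of nodes.

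- A *wait node* has a deterministic outcome, possibly $0$.
- A *solo node* names a contract $a$, and $\nu_v$ is the law of $Y_a$.
- A *batch node* has $\nu_v(>0)\le3\delta$, and all its probabilities are multiples of $\rho$.

Write $P_v$ for the probability of reaching $v$. Let $w_{v,a}=g_a(t_v)$, and let $h_{v,a}(y)=\mathbb P(Y_a>y)$ at threshold $\theta_{j_v}$.

Next we split individuals by the size of the reward. Fix a *shift* $\sigma\in\{0,\dots,1/\varepsilon-1\}$. Among the intervals $(G^{-c-1},G^{-c}]$, $c\ge0$, discard those with $c\equiv\sigma\pmod{1/\varepsilon}$. Each maximal run of remaining intervals is a *band*.

An *item* $e$ is an individual together with a band containing at least one of that individual's rewards. There are at most $MB$ items. Let $u_e$ be the top of the band, so its rewards lie in $(u_e/\Gamma,u_e]$. The item is *large* if $u_e\ge\eta$ and *small* otherwise.

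A pair $(v,a)$ belongs to the item given by the individual of $a$ and the band of $w_{v,a}$, if there is such a band. A pair belonging to an item is *admitted* in two cases:

- $v$ is a solo node naming $a$, and the item is large;
- $v$ is a batch node, $h_{v,a}(0)\le\delta$, and $w_{v,a}\ge\delta h_{v,a}(0)$.

For a vector $m\ge0$ of item supplies, define a program over the admitted pairs:
$$
\begin{aligned}
\mathtt{LP}(\mathcal T,m)=\max_{x\ge0}\ &\sum_{v,a}P_v\,w_{v,a}\,x_{v,a}\\
\text{s.t. }\ &\sum_a h_{v,a}(y)\,x_{v,a}\le\nu_v(>y)&&\text{for every batch node }v\text{ and }0\le y<B,\\
&\sum_{v\in p}\ \sum_{a:(v,a)\in e}x_{v,a}\le m_e&&\text{for every item }e\text{ and root-to-leaf path }p.
\end{aligned}
$$
We call these the *tail* and *supply* constraints. At a batch node, the tail constraints at $y=0$ and at the atoms of $\nu_v$ imply the others. We keep only these, so each node has at most $d$ of them.

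**Proposition 2 (Plans Suffice).** *With the correct unit, some shift and some plan satisfy $\mathtt{LP}(\mathcal T,\mathbf 1)\ge\mathtt{OPT}-15\varepsilon$.*

**Proposition 3 (Execution of a Plan).** *For any unit and shift, a feasible solution of $\mathtt{LP}(\mathcal T,\mathbf 1)$ with value $z$ yields a policy in the jump process with expected reward at least $(1-6\varepsilon)z$.*

The proofs are in Appendices C and D.

## 4 Planning on a Sample (`POS`)

It remains to find a good plan. Enumeration is too slow, because a plan can have exponentially many nodes in $D$. Dynamic programming is also too slow, because it must remember the supply of every item. We therefore replace the small items by a weighted sample.

Set $m_e=1$ for large items. Independently for each small item, set
$$
m_e=\eta/u_e\ \text{ with probability }u_e/\eta,\qquad m_e=0\ \text{ otherwise}. \tag{2}
$$

**Proposition 4 (Sampling Preserves All Plans).** *With probability at least $1-6\varepsilon$, simultaneously for every plan $\mathcal T$,*
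$$
\big|\mathtt{LP}(\mathcal T,m)-\mathtt{LP}(\mathcal T,\mathbf 1)\big|\le\varepsilon\,\mathtt{LP}(\mathcal T,\mathbf 1)+\varepsilon. \tag{3}
$$

The proof is in Appendix E. Once the tail constraints are priced, each item solves its own optimal stopping problem on the tree. Averaging over children does not increase Rademacher complexity, and taking a maximum increases it only additively.

Call a feasible solution of $\mathtt{LP}(\mathcal T,m)$ *granular* if each variable of item $e$ is a whole number of *grains* of size $m_e/L$, and each node holds at most $C=\lceil3\Gamma L/\eta\rceil$ grains.

**Proposition 5 (Granular Solutions).** *If the unit is correct and (3) holds for all plans, then some plan has a granular solution of value at least $\max_{\mathcal T}\mathtt{LP}(\mathcal T,m)-4\varepsilon$.*

**Definition 4 (`POS` Algorithm).** For every unit and shift:

1. Draw $m$ according to (2).
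2. Find the plan $\widehat{\mathcal T}$ with the best granular solution, by recursive search.
3. Solve $\mathtt{LP}(\widehat{\mathcal T},\mathbf 1)$.

Take the solution from Step 3 with the largest value in the original units. Execute it using Propositions 3 and 1.

**Interpretation:** Every grain in the sampled instance has substantial value, so a node holds few grains and its contents can be enumerated. The sample serves only to choose the behavior of the clock. The individuals actually hired are chosen in Step 3 from the whole pool.

**Theorem 1 (Approximation Scheme).** *For every $\varepsilon\in(0,1/2]$, `POS` with accuracy parameter $\Theta(\varepsilon)$ is a randomized causal policy with expected reward at least $(1-\varepsilon)\mathtt{OPT}$. Its total computation time is*
$$
\exp\!\Big((\kappa/\varepsilon)^{O(1/\varepsilon)}\log^{O(1)}(MB)\Big)\cdot\mathrm{poly}(\text{input length}). \tag{4}
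$$
*In particular, correlated stochastic knapsack with a unary budget has a quasi-polynomial-time approximation scheme without budget augmentation.*

Proposition 5 and Theorem 1 are proved in Appendix F. We now turn to fairness, assuming that every group has a contract with positive reward.

**Theorem 2 (Fair Allocation).** *Let $U$ be concave and non-decreasing, and let a target $U_0\le\mathtt{OPT}_U$ be given. There is a causal policy $\pi$ with*
$$
U\big(r^\pi/(1-\varepsilon)\big)\ge U_0 .
$$
*It uses time (4) and polynomially many approximate minimizations of a linear function over $\{U\ge U_0\}$ intersected with a box.*

For positive weights $\omega_k$ summing to one, the $\alpha$-fair utility is an increasing function of the mean
$$
\Phi_\alpha(r)=\Big(\sum_k\omega_kr_k^{1-\alpha}\Big)^{1/(1-\alpha)}.
$$
The limits $\alpha=1$ and $\alpha=\infty$ give proportional and max-min fairness.

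**Corollary 1.** *For every fixed $\alpha\in[0,\infty]$ and any number of groups, a policy with $\Phi_\alpha(r^\pi)\ge(1-\varepsilon)\mathtt{OPT}_{\Phi_\alpha}$ can be run in time (4).*

In the general framework, the dependence on $\log B$ cannot be made polynomial.

**Proposition 6 (Binary Budgets).** *Suppose durations and the breakpoints of the functions $g_a$ are written in binary. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time approximation scheme, even for deterministic durations and $\kappa=1$.*

These three statements are proved in Appendix G.

## 5 Conclusion

The optimal causal policy can be approximated arbitrarily well at every budget, with arbitrary correlation between completion times and rewards, and under every $\alpha$-fair criterion. Three questions are not settled here: whether polynomial time suffices for unary budgets, whether deadline menus of unbounded spread admit an approximation scheme, and how best to learn the distributions in this regime.

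## Broader Impact

The results are theoretical, and the algorithm is not practical as stated. Its fairness guarantee concerns expected group rewards. It does not ensure a fair outcome in a single run, and it does not correct bias in the recorded rewards.

## Appendix A. Related Work

Dean, Goemans and Vondrák [2] initiated the approximation of adaptive stochastic knapsack. Gupta et al. [3] gave a $1/8$-approximation for correlated rewards, which Ma [4] improved to $1/2-\varepsilon$. With deterministic durations and one contract per individual, our framework is the generalized incremental knapsack problem, for which [9] gives a quasi-polynomial scheme. Exact capacity is also studied in [10], for the non-adaptive chance-constrained problem.

Several of our ingredients are known:

- Batching decisions comes from [5] and was developed in [6, 7].
- Mean-preserving rounding of small durations appears in [6]. Here the threshold grows with the number of jumps.
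- The bands use the shifting technique of [11].
- Comparing a linear program with a sample through dual prices follows [12].
- Appendix E uses the contraction principle [13] with an offset, as in [14].
- Appendix G uses virtual queues, as in [15, 1].

The main new step is Proposition 4, which allows the decision tree itself to be chosen from a sample.

## Appendix B. Proof of Proposition 1

**Lemma 1.** *Consider a finite sequence of steps with at most $\ell$ phases. At each step an integer $X\ge0$ is revealed and rounded to $Y$ using fresh randomness, and an independent $\xi\sim\mathrm{Bernoulli}(1-\varepsilon)$ is drawn. Consider either of two settings:*

*(a) a jump is a step with $\xi Y>0$, and $S$ is the running sum of $X-\xi Y$;*

*(b) a jump is a step with $Y>0$, and $S$ is the running sum of $Y-\xi X$.*

*With probability at least $1-\varepsilon/n$, the sum $S$ is never negative.*

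*Proof.* Put $\beta=\varepsilon/2$ and $b=(1-\varepsilon)(e^\beta-1)\le\beta-\beta^2$. Condition on the past and on $X$. Let $\theta$ be the threshold, $q=\min\{X/\theta,1\}$, and $I=\mathbb I\{Y>0\}\sim\mathrm{Bernoulli}(q)$.

In (a), the increment of $S/\theta$ is at least $q-\xi I$. Since $e^{\beta^2/2}(1+b)\le1+\beta$,
$$
\mathbb E\,e^{-\beta(q-\xi I)+\beta^2I/2}=e^{-\beta q}\big(1-q+qe^{\beta^2/2}(1+b)\big)\le e^{-\beta q}(1+\beta q)\le1 .
$$
In (b), the increment is at least $I-\xi q$. Since $e^{-\beta+\beta^2/2}\le1-\beta+\beta^2\le1-b$,
$$
\mathbb E\,e^{-\beta(I-\xi q)+\beta^2I/2}\le(1+qb)(1-qb)\le1 .
$$

Within a phase, let $\Delta S$ be the change in $S$ so far, and let $N$ count the steps so far with $I=1$. We have shown that $\exp(-\beta\Delta S/\theta+\beta^2N/2)$ is a supermartingale. Put $c=\beta^{-1}\ln(n\ell/\varepsilon)$. By the maximal inequality and a union bound, with probability at least $1-\varepsilon/n$,
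$$
\Delta S\ge\theta\,(\beta N/2-c)\qquad\text{throughout every phase.}
$$
A completed phase has $N\ge\Lambda\ge6c/\beta$, so it increases $S$ by at least $2c\theta$.

In the first phase $Y=X$, so $S$ never decreases. By induction, each later phase, of threshold $\theta$, starts with $S\ge c\theta$ and keeps $S\ge0$. ∎

In the jump process, a contract can be *imitated* without hiring anyone: draw its rounded duration privately, and wait for that amount if it is positive.

**From the original process to the jump process.** Simulate the given policy and draw $\xi$ for each contract it requests. If $\xi=0$, draw $X$ privately. If $\xi=1$, hire under the contract, or imitate it if its current reward is zero, and then draw $X$ from its conditional law given $Y$. Report $X$ to the simulated policy. By Lemma 1(a), with probability at least $1-\varepsilon/n$ the jump clock never exceeds the simulated clock.

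**From the jump process to the original process.** Simulate the given policy, treating a wait of size $y$ as a step with $X=y$. Carry out a requested hire if $\xi=1$, and otherwise draw $X$ privately. Report the rounded duration. By Lemma 1(b), with the same probability the real clock never exceeds the simulated clock.

In both directions, the contracts with $\xi=1$ have expected simulated reward $(1-\varepsilon)z$. On the good event they earn at least their simulated rewards, by monotonicity. The bad event costs at most $nW\cdot\varepsilon/n$. ∎

## Appendix C. Proof of Proposition 2

Let $V(A,t,j)$ be the optimal value in the jump process, and let $V_0$ be its initial value. Proposition 1 gives $\mathtt{OPT}-2\varepsilon\le V_0\le2$. We use three facts.

1. $V\le2$ whenever $(t,j)$ can be reached by legal jumps, since those jumps can be made by waiting.
2. The function $y\mapsto V(A,t+y,j+\mathbb I\{y>0\})$ is non-increasing on $\{0\}\cup[\theta_j,B]$. Indeed, waiting is allowed, and a policy can be copied from an earlier clock.
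3. Let $S$ be a set of contracts of distinct individuals, with positive rewards at time $t$ totaling $w(S)$. Removing these individuals at any time $t'\ge t$ reduces $V$ by at most $\kappa w(S)$. This follows from imitation and (1).

**Construction.** Fix a deterministic optimal Markov policy. From a state $(A,t,j)$, list the actions it takes as long as no jump occurs. Call a contract *light* if its jump probability is at most $\delta$.

If the first action is to stop, create no node. If it is a wait, or a contract that is not light, create the corresponding wait or solo node.

Otherwise let $S$ be the initial run of light contracts, cut off as soon as their jump probabilities sum to at least $\delta$. Then $H(y):=\sum_{a\in S}\mathbb P(Y_a>y)\le2\delta$. Create a batch node with
$$
\nu(>y)=\rho\,\lceil H(y)/\rho\rceil .
$$

Set $x_{v,a}=1$ for the contracts of the node. Remove their individuals on every branch and recurse. The tail constraints hold, and no individual appears twice on a path.

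**Depth.** A path contains at most $J$ jumps, so
$$
\sum_vP_v\,\nu_v(>0)\le J. \tag{5}
$$
Thus the expected number of visited nodes with $\nu_v(>0)\ge\delta$ is at most $J/\delta$. Any other visited node either produces a jump, is followed by such a node, or is last. The expected path length is therefore at most $2J/\delta+J+1\le4J/\delta$. It exceeds $D$ with probability at most $\varepsilon$. Keep only the first $D$ levels.

**Value.** At wait and solo nodes, the Bellman equation holds exactly. At a batch node, let $Y^*$ be the first positive rounded duration in $S$, or $0$ if there is none. Then
$$
\mathbb P(Y^*>y)\ge(1-2\delta)H(y)\ge\nu(>y)-\rho-2\delta\,\nu(>0).
$$
Let $\phi(y)=V(A\setminus S,t+y,j+\mathbb I\{y>0\})$. A jump occurs with probability at most $2\delta$, so Fact 3 gives
$$
V(A,t,j)\le(1+2\delta\kappa)\,w(S)+\mathbb E\phi(Y^*).
$$
By Facts 1 and 2, $\phi$ is non-increasing with values in $[0,2]$. Hence
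$$
\mathbb E\phi(Y^*)\le\mathbb E_\nu\phi+2\rho+4\delta\,\nu(>0).
$$
Let $z=\sum P_vw_{v,a}x_{v,a}$. Sum these inequalities with weights $P_v$, use (5), and charge $2\varepsilon$ for the truncation:
$$
V_0\le(1+2\delta\kappa)z+2\rho D+4\delta J+2\varepsilon\le(1+2\varepsilon)z+8\varepsilon .
$$
So $z\ge\mathtt{OPT}-12\varepsilon$.

**Admission.** Finally, set the variables of pairs that are not admitted to zero. For some shift, the discarded intervals carry at most an $\varepsilon$ fraction of $z$. Solo pairs of small items carry at most $\eta D\le\varepsilon$. Batch pairs with $w_{v,a}<\delta h_{v,a}(0)$ carry at most $\delta J\le\varepsilon$, by (5). At least $\mathtt{OPT}-15\varepsilon$ remains. ∎

## Appendix D. Proof of Proposition 3

We first define a random walk on the plan together with a selection of contracts, and then carry it out in the jump process.

**Selection.** Each item starts *free* and *unmarked*, with $q_e=1$. At node $v$, write $x_e=\sum_{a:(v,a)\in e}x_{v,a}$. Each item selects at most one of its contracts, using independent randomness.

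- An unmarked free item selects $a$ with probability $x_{v,a}/q_e$. This selection is *credited*, and the item ceases to be free.
- An unmarked item that is not free selects nothing.
- A marked item selects $a$ with probability $x_{v,a}$, without credit.

At a solo node, the outcome is a fresh copy of $Y_a$ whether or not $a$ is selected. Update $q_e\leftarrow q_e-x_e$.

At a batch node, let $Y_e$ be a fresh rounded duration of the contract selected by $e$, or $0$ if it selected nothing. Mark every item with $Y_e>0$. For the items that remain unmarked, update
$$
q_e\leftarrow\frac{q_e-x_e}{1-\sum_{a:(v,a)\in e}x_{v,a}h_{v,a}(0)} .
$$
Let $Y^*$ be the first positive $Y_e$ in a fixed order of the items, or $0$ if there is none. The node's outcome will depend only on $Y^*$ and fresh randomness.

Each update leaves $q_e$ at least $q_e-x_e$. The supply constraints therefore give $x_e\le q_e$ at every node, and the selection probabilities are valid (with $0/0=0$).

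Let the *record* consist of the path and all earlier values $Y_e$. We claim that, given the record, the unmarked items are free independently with probabilities $q_e$. This follows by induction. The batch update is Bayes' rule applied separately to each item, and the node outcomes reveal nothing further about which items are free.

Thus, given the record, items select independently with probabilities exactly $x_{v,a}$. The law of $Y^*$ is determined by $v$, and
$$
\mathbb P(Y^*>y)\le\sum_ax_{v,a}h_{v,a}(y)\le\nu_v(>y).
$$
Use the quantile coupling to draw an outcome $y\ge Y^*$ with law $\nu_v$. Each node is then reached with probability $P_v$.

**Implementation.** At a wait node, wait if the outcome is positive. At a solo node, process the named contract. At a batch node, process the selections in order, up to and including the first jump, and draw the remaining $Y_e$ privately. If $Y^*=0<y$, wait for $y$.

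To *process* a contract, hire if its selection is credited and its individual has not been hired. Otherwise imitate it. On reaching $v$, the actual jump count equals $j_v$ and the actual clock is at most $t_v$. A hire therefore earns at least $w_{v,a}$.

**Losses.** There are three.

First, an item becomes marked through $(v,a)$ with probability at most $P_vx_{v,a}\delta$. By (1) and the supply constraint, its later value $\sum wx$ along any path is at most $\kappa w_{v,a}$. So the credited selections have expected value at least $(1-\delta\kappa)z$.

Second, given the record and an item's selection at a batch node, another item jumps with probability at most $3\delta$. So the credited selections that are processed retain a $1-3\delta$ fraction of that value.

Third, consider the credited and processed selections of one individual. The first, of value $w$, results in a hire. The others lie in distinct other bands, since an item is credited at most once. By (1), their values are at most $\kappa w<Gw$, so these bands are lower. Their values sum to at most $w\sum_{l\ge1}G^{-l}\le2\varepsilon w$.

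The expected reward is thus at least
$$
\frac{(1-\delta\kappa)(1-3\delta)}{1+2\varepsilon}\,z\ge(1-6\varepsilon)z .\qquad∎
$$

## Appendix E. Proof of Proposition 4

**Step 1: Duality.** Give the tail constraint $(v,y)$ the multiplier $P_v\mu_{v,y}\ge0$. For an item $e$, define
$$
f_v(e)=\max\Big\{0,\ \max_{a}\Big(w_{v,a}-\sum_y\mu_{v,y}h_{v,a}(y)\Big)\Big\}\in[0,u_e],
$$
where $a$ ranges over the admitted pairs $(v,a)\in e$. Define recursively
$$
\lambda_v(e)=\max\{f_v(e),\bar\lambda_v(e)\}.
$$
A bar denotes the $\nu_v$-average over children, with missing children counted as zero.

Under the supply constraints alone, the best priced value of item $e$ is $m_e\lambda_{\rm root}(e)$. Indeed, by induction, spending $x$ out of a supply $s$ at $v$ gives $xf_v(e)+(s-x)\bar\lambda_v(e)$. Linear programming duality yields
$$
\mathtt{LP}(\mathcal T,m)=\min_{\mu\ge0}\Big\{\sum_{v,y}P_v\mu_{v,y}\,\nu_v(>y)+\sum_em_e\lambda_{\rm root}(e)\Big\}. \tag{6}
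$$

From now on, vectors are restricted to the small items, and $|f|=\sum_ef(e)$. Let $Z=m-m'$, where $m'$ is an independent copy of $m$. The coordinates $Z_e$ are independent and symmetric, with
$$
|Z_e|\le\eta/u_e,\qquad\mathbb E|Z_e|\le2,\qquad\mathbb EZ_e^2\le2\eta/u_e .
$$

**Step 2: One node.** Let $\mathcal F$ consist of the zero vector and all vectors $f_v$, over all plans, nodes and multipliers. We show that
$$
R_*:=\mathbb E\sup_{f\in\mathcal F}\big(\langle Z,f\rangle-\rho|f|\big)\le3\varepsilon\rho. \tag{7}
$$

Only batch nodes admit small items. At such a node, $f_v$ is determined by the clock, the phase, at most $d$ values of $y$, and their multipliers. Since rewards are at most $1$, replacing each $\mu_{v,y}h_{v,a}(y)$ by its minimum with $1$ does not change $f_v$.

For fixed $y$ and phase, the curve $\mu\mapsto(\min\{1,\mu h_{v,a}(y)\})_a$ is coordinatewise non-decreasing in $[0,1]^M$. Put $\zeta=\varepsilon\rho^2/(3MB)$. Grouping its points by their coordinate sums gives at most $M/\zeta+1\le4M^2Bd^3$ classes, each of sup-norm diameter at most $\zeta$. Consequently $\mathcal F$ has a sup-norm $d\zeta$-net $\mathcal F_0\subseteq\mathcal F$ with
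$$
|\mathcal F_0|\le1+B\ell\,(4M^2B^2d^3)^d\le e^{\Sigma}.
$$
Passing to the net changes the expectation in (7) by at most $3MB\,d\zeta=\varepsilon\rho$.

Let $s=\rho/(2\eta)$. For $f\in\mathcal F_0$ we have $|sZ_ef(e)|\le1$, so
$$
\mathbb Ee^{sZ_ef(e)}\le1+s^2f(e)^2\,\mathbb EZ_e^2\le e^{2s^2\eta f(e)}=e^{s\rho f(e)} .
$$
Hence $\mathbb E\exp\big(s(\langle Z,f\rangle-\rho|f|)\big)\le1$. By Jensen's inequality, the expected maximum over $\mathcal F_0$ is at most $\Sigma/s=2\varepsilon\rho$. This proves (7).

**Step 3: The whole tree.** We use the following form of the contraction principle. For any bounded set of pairs $(z,c)$, with $z$ a vector and $c$ a number,
$$
\mathbb E\sup\Big(c+\sum_eZ_e|z_e|\Big)\le\mathbb E\sup\Big(c+\sum_eZ_ez_e\Big). \tag{8}
$$
To verify it, remove the absolute values one coordinate at a time. Condition on the other coordinates and on $b=|Z_e|$, and absorb the other terms into $c$. Twice the conditional expectation on the left is
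$$
\sup\big(c+c'+b|z_e|-b|z'_e|\big)\le\sup\big(c+c'+b|z_e-z'_e|\big)=\sup\big(c+c'+bz_e-bz'_e\big),
$$
where the suprema run over two elements of the set. The last expression is twice the conditional expectation without the absolute value.

Define penalties by $p_v=\rho|f_v|+\bar p_v$. Let
$$
R_k=\mathbb E\sup\big(\langle Z,\lambda_v\rangle-p_v\big).
$$
Here the supremum runs over the zero pair and over all plans, multipliers and nodes whose subtrees have at most $k$ levels. Thus $R_0=0$.

For such a node, $(\bar\lambda_v,\bar p_v)$ is a convex combination of pairs counted in $R_{k-1}$. Therefore
$$
\mathbb E\sup\big(\langle Z,\bar\lambda_v\rangle-\bar p_v\big)\le R_{k-1}.
$$
Now write $\max\{f,\bar\lambda\}=\frac12(f+\bar\lambda)+\frac12|f-\bar\lambda|$ in each coordinate and apply (8):
$$
R_k\le\tfrac12\,\mathbb E\sup\big(\langle Z,f_v+\bar\lambda_v\rangle-p_v\big)+\tfrac12\,\mathbb E\sup\big(\langle Z,f_v-\bar\lambda_v\rangle-p_v\big).
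$$
Since $Z$ is symmetric, each of the two expectations is at most $R_*+R_{k-1}$. Hence
$$
R_D\le DR_*\le3\varepsilon^2 .
$$

**Step 4: Conclusion.** By Jensen's inequality, for either sign,
$$
\mathbb E\sup\big(\pm\langle m-\mathbf 1,\lambda_{\rm root}\rangle-p_{\rm root}\big)\le R_D .
$$
These suprema include the zero pair and so are non-negative. By Markov's inequality, both are at most $\varepsilon$ with probability at least $1-6\varepsilon$.

Stopping at a fixed depth is one possible stopping rule. So the sum of $P_vf_v(e)$ over any one level is at most $\lambda_{\rm root}(e)$, and
$$
p_{\rm root}=\rho\sum_vP_v|f_v|\le\rho D\,|\lambda_{\rm root}|=\varepsilon|\lambda_{\rm root}| .
$$
On the above event, every plan and every $\mu$ therefore satisfy
$$
|\langle m-\mathbf 1,\lambda_{\rm root}\rangle|\le\varepsilon|\lambda_{\rm root}|+\varepsilon .
$$
The remaining terms in (6) are non-negative and are the same for $m$ and $\mathbf 1$. Minimizing over $\mu$ gives (3). ∎

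## Appendix F. Proofs of Proposition 5 and Theorem 1

*Proof of Proposition 5.* Let $z^*=\max_{\mathcal T}\mathtt{LP}(\mathcal T,m)$, attained by a plan $\mathcal T$ and a solution $x$. By Proposition 3, the bound $V_0\le2$, and (3), we have $z^*\le3$.

For an item with $m_e>0$, each of its rewards $w$ satisfies $\eta/\Gamma\le m_ew\le1$. So a grain has reward between $\eta/(\Gamma L)$ and $1/L$. By the admission rule, it contributes at most $1/(\delta L)$ to any tail constraint.

For each such item, assign to each admitted pair $(v,a)\in e$ a subinterval of $[0,1)$ of length $(1-\varepsilon)x_{v,a}/m_e$. Place the intervals of a node consecutively, after those of its ancestors. Intervals on one path are then disjoint.

Draw $L$ independent uniform points for the item. Give $(v,a)$ one grain for each point in its interval. The supply constraints hold.

The left side of a tail constraint is now a sum of independent terms in $[0,1/(\delta L)]$, with mean at most $(1-\varepsilon)\nu_v(>y)$. If $\nu_v(>y)=0$, the constraint holds surely. Otherwise $\nu_v(>y)\ge\rho$, and by the Chernoff bound it fails with probability at most
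$$
\exp(-\varepsilon^2\rho\delta L/4)\le(2B)^{-2(D+1)} .
$$
There are at most $(2B)^{D+1}$ tail constraints, so all hold with probability at least $3/4$.

The nodes receiving a given point form an antichain, so that point contributes at most $1/L$ to the objective. The objective has mean $(1-\varepsilon)z^*$ and variance at most $3/L$. By Chebyshev's inequality, it is at least $z^*-4\varepsilon$ with probability at least $3/4$. Fix an outcome in which both events hold.

It remains to bound the grains at a node $v$. Replace its ancestors by wait nodes producing the outcomes that lead to $v$, and delete all other nodes. The variables at $v$ are feasible for this plan, which reaches $v$ with probability one. Their total reward is therefore at most $z^*\le3$. So $v$ holds at most $3\Gamma L/\eta\le C$ grains. ∎

*Proof of Theorem 1.* Step 2 of `POS` is a recursion on the clock, the jump count, the remaining depth, and the grains used by ancestors. It tries stopping, and it tries every node type, outcome law, and feasible multiset of at most $C$ grains. Given this choice, the subtrees share no constraint and are optimized separately.

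Each call makes at most $(M+1)^{C+1}(B+1)^{d+2}$ recursive calls, and the depth is $D$. Step 3 is a linear program with at most $M(B+1)^D$ variables, and execution is polynomial in its size. Since $C=\Gamma\cdot\mathrm{poly}(\kappa,1/\varepsilon,\log(MB))$, the total time is (4).

Take the correct unit and the shift from Proposition 2. With probability at least $1-6\varepsilon$, inequality (3) holds for all plans. Propositions 2 and 5 then give
$$
\mathtt{LP}(\widehat{\mathcal T},m)\ge(1-\varepsilon)(\mathtt{OPT}-15\varepsilon)-5\varepsilon\ge\mathtt{OPT}-21\varepsilon .
$$
Applying (3) to $\widehat{\mathcal T}$ gives $\mathtt{LP}(\widehat{\mathcal T},\mathbf 1)\ge\mathtt{OPT}-23\varepsilon$. The solution selected by `POS` is at least this good.

Propositions 3 and 1 hold for every unit. Since $W\le\mathtt{OPT}$ and $\mathtt{OPT}\ge1/2$ in the correct unit, the expected reward is at least $(1-O(\varepsilon))\mathtt{OPT}$. Rescaling $\varepsilon$ completes the proof. ∎

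## Appendix G. Proofs of Theorem 2, Corollary 1 and Proposition 6

*Proof of Theorem 2.* Rescale each group's rewards, and the corresponding argument of $U$, so that the group's largest value $g_a(0)$ is $1$. Let
$$
\mathcal C=\{\gamma\in[0,2n]^K:U(\gamma)\ge U_0\}.
$$
This convex set contains the reward vector $r^*$ of an optimal policy.

Set $Q_1=0$. In episode $s=1,\dots,S$, choose $\gamma_s\in\mathcal C$ minimizing $\langle Q_s,\gamma\rangle$ to additive error $1$. Run the policy of Theorem 1 with the rewards of group $k$ multiplied by $Q_{s,k}$. This does not increase the spread. Let $R_s\in[0,n]^K$ be the vector of unweighted values $g_a(t)$ collected from each group, and set
$$
Q_{s+1}=\big(Q_s+(1-\varepsilon)\gamma_s-R_s\big)^+ .
$$
Given the past,
$$
\mathbb E\langle Q_s,R_s\rangle\ge(1-\varepsilon)\langle Q_s,r^*\rangle\ge(1-\varepsilon)\langle Q_s,\gamma_s\rangle-1 .
$$
Expanding the square gives $\mathbb E\|Q_{S+1}\|^2\le S(4Kn^2+2)\le6SKn^2$. With $S=6K^3n^2/\varepsilon^2$, summing the queue updates yields
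$$
\frac1S\sum_s\mathbb ER_s\ge(1-\varepsilon)\bar\gamma-\frac\varepsilon K\mathbf 1,\qquad\text{where }\bar\gamma=\frac1S\sum_s\mathbb E\gamma_s\in\mathcal C .
$$

The policy $\pi$ is a mixture. With probability $1-\varepsilon$, it chooses $s$ uniformly, simulates the first $s-1$ episodes, and carries out episode $s$. With probability $\varepsilon$, it uses the best contract of a uniformly random group at time $0$, which contributes $\varepsilon/K$ to each coordinate.

Hence $r^\pi\ge(1-\varepsilon)^2\bar\gamma$. Monotonicity of $U$ and rescaling $\varepsilon$ finish the proof. ∎

*Proof of Corollary 1.* In the rescaled coordinates, $\Phi=\Phi_\alpha$ is concave, non-decreasing and positively homogeneous. Its optimum lies between $\Phi(\mathbf 1)/K$ and $n\Phi(\mathbf 1)$. Build the above policy for each target in a geometric grid of ratio $1+\varepsilon$ over this range. The required minimizations are explicit convex programs. One of these policies has value at least $(1-O(\varepsilon))\mathtt{OPT}_\Phi$.

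Every candidate has $r_k\ge\varepsilon/K$, and a run collects at most $n$. So polynomially many simulations estimate all coordinates of all candidates within a factor $1\pm\varepsilon$, with probability at least $1-\varepsilon$. Run the candidate with the best estimated value. By concavity and non-negativity of $\Phi$, the resulting policy has value at least $(1-O(\varepsilon))\mathtt{OPT}_\Phi$. ∎

*Proof of Proposition 6.* In job interval selection, each job has a list of intervals. The goal is to choose as many disjoint intervals as possible, at most one per job. This problem has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$ [16].

Write the $M$ intervals as $[s,e)$ with endpoints in $\{1,\dots,2M\}$, and put $B=3^{2M}$. Make each job an individual. Make each interval a contract with duration $3^e-3^s$ and reward $g(t)=\mathbb I\{t\le3^s\}$. The spread is $1$.

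Disjoint intervals, taken from left to right, all earn their rewards. Conversely, suppose $[s',e')$ is used before a rewarded interval $[s,e)$. Then
$$
2\cdot3^{e'-1}\le3^{e'}-3^{s'}\le3^s,
$$
so $e'\le s$. The rewarded intervals are therefore disjoint, and the reduction preserves values in both directions. ∎
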